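# The Sharp Error Exponent of Event-Triggered Consensus on Undirected Networks with Definite Matrix Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the error of a single agent can become in sample-and-hold consensus on a matrix-weighted network. The network has $n$ agents and is undirected, connected and structurally balanced. Its weights are definite matrices of arbitrary magnitude and of condition number at most $\kappa$. The answer is governed by the exponent

$$\gamma=\frac12-\frac{\sqrt\kappa}{1+\kappa}.$$

For any small $\varepsilon>0$, a locally tuned dynamic triggering law achieves bipartite consensus with a uniform minimum inter-event time. It amplifies the largest initial error by at most $n^{\gamma+\varepsilon}$, up to an arbitrarily small term due to its auxiliary variables. Every rule that keeps the measurement errors below $\bar e$ has steady-state error $O(\bar e\,n^\gamma\ln^3n)$ for fixed $\kappa$, regardless of the algebraic connectivity. The exponent is optimal in both statements. For $\kappa>1$, state dimension at least two and all large $n$, there are a network and an initial state for which every choice of triggering instants amplifies the error by $\Omega(n^\gamma)$, and for which the constant-threshold rule has steady-state error $\Omega(\bar e\,n^\gamma)$. The results extend to leader-follower networks with definite input weights of condition number at most $\kappa$.

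## 1 Introduction

Consensus protocols are intended for large groups of agents, so their guarantees should remain meaningful as the group grows. With positive scalar weights and continuous communication, no agent leaves the convex hull of the initial states. The largest individual error therefore never increases, whatever the size of the network.

Matrix-weighted networks allow an edge to couple different coordinates of neighboring states. Conditions for consensus and bipartite consensus were given by Trinh et al. (2018) and Pan et al. (2019). Foight et al. (2020) studied $\mathcal H_2$ performance, and Niu et al. (2026) obtained quadratic stability certificates for directed networks. The convex hull property is lost in this setting. The usual quadratic Lyapunov function only shows that the error of an agent is at most $\sqrt n$ times the largest initial error.

Event-triggered communication adds a second source of error, since agents act on values broadcast in the past (Dimarogonas et al., 2012; Nowzari et al., 2019). For scalar weights and a constant threshold $\bar e$, the standard bound on the Euclidean steady-state error is $\bar e\sqrt n\,\|L\|/\lambda_2(L)$ (Seyboth et al., 2013). For the related problem of quantized averaging, Frasca et al. (2009) bounded the root-mean-square error logarithmically in the inverse spectral gap. Dynamic triggering laws (Girard, 2015; Yi et al., 2019) give exact convergence. Pan et al. (2021) extended these laws to matrix-weighted networks and observed that the spectra of the edge weights play a central role in the design.

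That work leaves open what a trigger can guarantee to each individual agent, and which spectral quantity decides it. Such questions of scalability have been studied for other network models (Besselink and Knorn, 2018; Tegling et al., 2022). We know of no earlier sharp answer for matrix weights, even under continuous communication.

This paper gives the answer for undirected, connected, structurally balanced networks whose weights are definite with condition number at most $\kappa$. Let

$$\gamma=\frac12-\frac{\sqrt\kappa}{1+\kappa}\in\Big[0,\frac12\Big).\tag{1}$$

For example, $\kappa=1,4,9$ give $\gamma=0,\frac1{10},\frac15$.

- **Transient error (Theorem 1).** With a suitable local tuning and small initial auxiliary values, the law of Pan et al. (2021) has amplification of order at most $n^{\gamma+\varepsilon}$. Its minimum inter-event time is bounded below independently of the initial state.
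- **Steady-state error (Theorem 2).** Measurement errors are amplified by at most $O(n^\gamma\ln^2n\,\ln(\kappa n))$, for every topology and all weight magnitudes. For scalar weights this is $O(\ln^3n)$.
- **Optimality (Theorem 4).** For $\kappa>1$, dimension $d\ge2$ and large $n$, there is a network on which amplification of order $n^\gamma$ is unavoidable, even if a central planner chooses all triggering instants. On the same network, the constant-threshold rule produces errors of order $\bar e\,n^\gamma$ at arbitrarily late times.

Three ideas are borrowed from analysis. The range of exponents in Lemma 1 is the $L^p$-dissipativity range that Cialdea and Maz'ya (2006) found for systems of differential equations. The derivative estimate in Lemma 2 follows the interpolation method of Stein (1970). The extremal network is inspired by the unbounded radial solution of an elliptic system due to De Giorgi (1968); see Kresin and Maz'ya (2012) for the failure of the maximum principle for such systems. All the statements we need are proved here.

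Section 2 introduces the model. Sections 3 and 4 prove the upper bounds for leaderless and leader-follower networks. Section 5 constructs the extremal examples, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$. For a block vector $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$, put

$$\|x\|_p=\Big(\sum_i\|x_i\|^p\Big)^{1/p},\qquad \|x\|_\infty=\max_i\|x_i\|.$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are dual to each other. The indicator vector of a node set $S$ is $\mathbf 1_S$.

The largest eigenvalue of a symmetric matrix $M$ is $\mu(M)$. If $M$ is positive or negative definite, $\operatorname{sgn}(M)$ is $1$ or $-1$ respectively, and $|M|=\operatorname{sgn}(M)M$. The condition number of $M$ is the ratio of the largest to the smallest eigenvalue of $|M|$.

### 2.2 Matrix-weighted Networks

Let $\mathcal G=(\mathcal V,\mathcal E,A)$ be an undirected network with $n\ge2$ nodes and neighbor sets $\mathcal N_i$. Each edge carries a symmetric weight $A_{ij}=A_{ji}\in\mathbb R^{d\times d}$. The Laplacian is the symmetric matrix defined by

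$$(Lx)_i=\sum_{j\in\mathcal N_i}|A_{ij}|\big(x_i-\operatorname{sgn}(A_{ij})x_j\big).$$

**Definition 1** (Pan et al., 2019). The network is *structurally balanced* if there are signs $g_i\in\{1,-1\}$ such that $\operatorname{sgn}(A_{ij})=g_ig_j$ on every edge.

**Assumption 1.** The network is connected and structurally balanced. Every edge weight is definite and has condition number at most $\kappa$.

No relation between the weights of different edges is assumed. Under Assumption 1, the solution $x^c(t)=\exp(-tL)x(0)$ of the continuous protocol converges to the bipartite consensus state

$$\tilde x_i=\frac{g_i}{n}\sum_jg_jx_j(0).$$

The gauge transformation $x_i\mapsto g_ix_i$ preserves all the norms above. In the proofs we may therefore take every $A_{ij}$ to be positive definite.

The next two lemmas take the place of the convex hull property.

**Lemma 1.** *Let $2\le p<\infty$ and $J(a)=\|a\|^{p-2}a$. For vectors $a,b$ of any dimension, put $m=\max\{\|a\|,\|b\|\}$. Then*

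$$\|J(a)-J(b)\|\le(p-1)m^{p-2}\|a-b\|.\tag{2}$$

*If $p\gamma\le1$ and $A\succ0$ has condition number at most $\kappa$, then*

$$(J(a)-J(b))^TA(a-b)\ge\frac{1-p\gamma}{1-2\gamma}\cdot\frac{m^{p-2}}{2(p-1)}\,(a-b)^TA(a-b).\tag{3}$$

**Lemma 2.** *Under Assumption 1, for $t>0$, $r\in\{1,\infty\}$ and $f\in\mathbb R^{nd}$,*

$$\|\exp(-tL)f\|_r\le n^\gamma\|f\|_r,\qquad \|L\exp(-tL)f\|_r\le\frac{n^\gamma(2+\ln n)}{t}\|f\|_r .$$

## 3 Leaderless Matrix-weighted Networks

**Definition 2.** A *triggering schedule* assigns to each agent an increasing sequence of instants that starts at $0$ and has no finite accumulation point. The broadcast state $\hat x_i(t)$ is the value of $x_i$ at the last instant of agent $i$ not exceeding $t$.

The event-triggered protocol is

$$\dot x_i=\hat q_i=-\sum_{j\in\mathcal N_i}|A_{ij}|y_{ij},\qquad y_{ij}=\hat x_i-\operatorname{sgn}(A_{ij})\hat x_j .\tag{4}$$

With the measurement errors $e_i=\hat x_i-x_i$, it reads $\dot x=-L(x+e)$. It conserves $\sum_jg_jx_j$ under every schedule.

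We first consider a dynamic triggering law. Put

$$\varpi_i=|\mathcal N_i|\max_{j\in\mathcal N_i}\mu(|A_{ij}|),\qquad s_i=\Big(\frac1{\varpi_i}\sum_{j\in\mathcal N_i}y_{ij}^T|A_{ij}|y_{ij}\Big)^{1/2}.$$

For a parameter $\eta>0$, agent $i$ broadcasts as soon as

$$\|e_i\|^2\ge\eta^2s_i^2+\chi_i,\tag{5}$$

where the auxiliary variable obeys

$$\dot\chi_i=\varpi_i\Big(-\frac{\chi_i}{\eta}+\eta^2s_i^2-\|e_i\|^2\Big),\qquad\chi_i(0)>0.\tag{6}$$

All agents satisfying (5) at a given instant broadcast together. The test is then repeated with the new values until no agent satisfies it.

**Remark 1.** This is the law of Pan et al. (2021), with their parameters set to $\delta_i=1$, $\sigma_i=4\eta^2$, $\theta_i=1/\varpi_i$ and $\beta_i=\varpi_i/\eta$. Part (b) below is their convergence result, reproved for completeness. Part (a) strengthens their exclusion of Zeno behavior; Berneburg and Nowzari (2021) obtained a bound of this kind for a different law with scalar weights. The main assertion is (c).

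**Theorem 1.** *Let Assumption 1 hold, let $0<\varepsilon\le\frac12$, and put $\eta=\varepsilon^3/600$. The system (4)–(6) has the following properties.*

*(a) Consecutive broadcasts of agent $i$ are at least $\eta^2/(2\varpi_i)$ apart.*

*(b) The state $x(t)$ converges exponentially to $\tilde x$.*

*(c) For all $t\ge0$,*

$$\|x(t)-\tilde x\|_\infty\le n^{\gamma+\varepsilon}\max_i\Big(\|x_i(0)-\tilde x_i\|^2+\frac{\chi_i(0)}{\varepsilon}\Big)^{1/2}.$$

*Proof.* After the gauge transformation and a translation, we may assume $\tilde x=0$. The triggering rule and the Cauchy–Schwarz inequality give

$$\|e_i\|^2\le\eta^2s_i^2+\chi_i,\qquad\|\hat q_i\|\le\varpi_is_i.\tag{7}$$

Thus $\dot\chi_i\ge-\varpi_i(1+1/\eta)\chi_i$, and $\chi_i$ stays positive. In particular, an agent broadcasts at most once at any instant.

(a) Let $\tau$ be $\varpi_i$ times the time since the last broadcast of agent $i$. In this time variable, put $S(\tau)=\int_0^\tau s_i^2$. By (7), $\|e_i\|^2\le\tau S(\tau)$. For $\tau\le\eta^2/2$, integration of (6) gives

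$$\chi_i>\Big(\eta^2\exp(-\tau/\eta)-\frac{\tau^2}{2}\Big)S(\tau)\ge\tau S(\tau)\ge\|e_i\|^2 .$$

Hence (5) cannot hold during this period. This proves (a), and the solution exists for all $t\ge0$.

(b) Let $U=\frac12\|x\|_2^2+\sum_i\chi_i$. Since $\hat x^TL\hat x=\frac12\sum_i\varpi_is_i^2$,

$$\dot U\le\sum_i\varpi_i\Big(-\frac{s_i^2}2+\|e_i\|s_i-\|e_i\|^2+\eta^2s_i^2-\frac{\chi_i}\eta\Big)\le-\sum_i\varpi_i\Big(\frac{s_i^2}8+\chi_i\Big).$$

The vector $x$ is orthogonal to the null space of $L$, and $x^TLx\le2\hat x^TL\hat x+2\mu(L)\|e\|_2^2$. By (7), $U$ is therefore at most a constant multiple of the last sum. So $U$ decays exponentially.

(c) Define $p$ by $1/p=\min\{\gamma+\varepsilon,\frac12\}$. Then

$$2\le p\le\frac1\varepsilon,\qquad\frac{1-p\gamma}{1-2\gamma}\ge p\varepsilon,\qquad p^2\eta\le\frac{\varepsilon}{600}.\tag{8}$$

We show that the following function is nonincreasing:

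$$V=\frac1p\sum_i\|X_i\|^p,\qquad X_i=\big(x_i,\sqrt{p\chi_i}\big)\in\mathbb R^{d+1}.$$

Put $m_i=\max\{\|\hat x_i\|,s_i/4\}$. Neighbors with $\|y_{ij}\|<s_i/2$ contribute at most one quarter of the sum $\sum_jy_{ij}^TA_{ij}y_{ij}=\varpi_is_i^2$. Every other neighbor satisfies $\max\{\|\hat x_i\|,\|\hat x_j\|\}\ge m_i$. Therefore (3) and (8) give

$$\sum_iJ(\hat x_i)^T\hat q_i=-\frac12\sum_i\sum_{j\in\mathcal N_i}\big(J(\hat x_i)-J(\hat x_j)\big)^TA_{ij}y_{ij}\le-\frac{3\varepsilon}{16}\sum_i\varpi_im_i^{p-2}s_i^2.\tag{9}$$

Now fix an agent and drop its index. Write

$$b=\sqrt\chi,\qquad w=\max\{\|X\|,\|\hat x\|\},\qquad\Delta=\eta s+2\sqrt p\,b.$$

By (7), $\|X-(\hat x,0)\|\le\Delta$. Using (2), (6), (7) and $\frac p2\eta^2s^2\le\Delta s$, we obtain

$$\frac{d}{dt}\frac{\|X\|^p}{p}=\|X\|^{p-2}\Big(x^T\hat q+\frac p2\dot\chi\Big)\le J(\hat x)^T\hat q+\varpi E,$$

where

$$E=p\,w^{p-2}\Delta s-\frac{p}{2\eta}\|X\|^{p-2}b^2 .$$

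In view of (9), it suffices to prove $E\le\frac{3\varepsilon}{16}m^{p-2}s^2$.

Suppose first that $b\ge18\sqrt p\,\eta s$. Then $\Delta\le3\sqrt p\,b$, so $\Delta s\le b^2/(6\eta)$. Also $\|e\|\le\sqrt2\,b$, and hence

$$\|\hat x\|\le\|x\|+\sqrt2\,b\le\sqrt{1+2/p}\,\|X\|.$$

It follows that $w^{p-2}\le3\|X\|^{p-2}$, and so $E\le0$.

Suppose next that $b<18\sqrt p\,\eta s$. Then $\Delta\le37p\eta s\le s/(4p)\le m/p$. Thus $w\le(1+1/p)m$ and $w^{p-2}\le3m^{p-2}$. By (8),

$$E\le111p^2\eta\,m^{p-2}s^2\le\frac{3\varepsilon}{16}m^{p-2}s^2 .$$

So $\dot V\le0$ between events, and $V$ is continuous at events. Consequently $\|x_i(t)\|\le n^{1/p}\max_j\|X_j(0)\|$. Since $1/p\le\gamma+\varepsilon$ and $p\le1/\varepsilon$, this proves (c). ∎

**Remark 2.** For fixed $\varepsilon$, the agents need to know neither $n$ nor $\kappa$. If $n$ is known, the choice $\varepsilon=1/(2+\ln n)$ makes the factor in (c) at most $3n^\gamma$. The values $\chi_i(0)$ can be arbitrarily small without affecting (a). The numerical constants are conservative.

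The next theorem applies to every rule that bounds the measurement errors. One example is the *constant-threshold rule*, under which agent $i$ broadcasts exactly when $\|e_i\|$ reaches a common value $\bar e>0$.

**Theorem 2.** *Let Assumption 1 hold, and put*

$$\Gamma=14\,n^\gamma\,(2+\ln n)\,\ln n\,\ln(\kappa n).$$

*For every triggering schedule, the solution of (4) satisfies*

$$\|x(t)-x^c(t)\|_\infty\le\Gamma\sup_{0\le t'\le t}\|e(t')\|_\infty,\qquad\limsup_{t\to\infty}\|x(t)-\tilde x\|_\infty\le\Gamma\limsup_{t\to\infty}\|e(t)\|_\infty .$$

*Proof.* Variation of constants gives

$$x(t)-x^c(t)=-\int_0^tL\exp(-t'L)\,e(t-t')\,dt'.$$

Since $L$ is symmetric, the first assertion follows if, for every agent $i$ and unit vector $\nu\in\mathbb R^d$,

$$\int_0^\infty\big\|L\exp(-tL)(\mathbf 1_{\{i\}}\otimes\nu)\big\|_1\,dt\le\Gamma.\tag{10}$$

The second assertion then follows by applying the same formula from a late initial time.

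To prove (10), we split $\mathbf 1_{\{i\}}\otimes\nu$ into pieces, each of which matters only on a limited range of time scales. Call the smallest eigenvalue of an edge weight the *strength* of the edge. Let $S_0=\{i\}$. While $S_k\ne\mathcal V$, let $a_k$ be the largest strength of an edge leaving $S_k$. Let $S_{k+1}$ consist of the nodes reachable from $i$ through edges of strength at least $a_k$. The numbers $a_k$ decrease strictly, and the sets $S_k$ increase strictly to $\mathcal V$. Put

$$w_k=\Big(\frac{\mathbf 1_{S_k}}{|S_k|}-\frac{\mathbf 1_{S_{k+1}}}{|S_{k+1}|}\Big)\otimes\nu .$$

Then $\mathbf 1_{\{i\}}\otimes\nu-\sum_kw_k$ lies in the null space of $L$. Moreover,

$$\|w_k\|_1=2\Big(1-\frac{|S_k|}{|S_{k+1}|}\Big)\ge\frac2n,\qquad\sum_k\|w_k\|_1\le2\sum_k\ln\frac{|S_{k+1}|}{|S_k|}=2\ln n.\tag{11}$$

Fix $k$, and set $t_1=1/(2\kappa n^{5/2}a_k)$ and $t_2=n^2/a_k$. We estimate the integral of $\|L\exp(-tL)w_k\|_1$ on three intervals.

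*Short times.* Let $S$ be $S_k$ or $S_{k+1}$. At most $n|S|$ edges leave $S$, and their weights have norm at most $\kappa a_k$. Hence $\|Lw_k\|_1\le4\kappa na_k$. By Lemma 2, the integrand is at most $4\kappa n^{3/2}a_k$. Its integral over $[0,t_1]$ is at most $2/n\le\|w_k\|_1$.

*Long times.* Any two nodes of $S_{k+1}$ are joined by a path of fewer than $n$ edges, each of strength at least $a_k$. The scalar coefficients of $w_k$ sum to zero. Thus, for every $y\in\mathbb R^{nd}$,

$$|w_k^Ty|\le\frac{\|w_k\|_1}2\max_{j,l\in S_{k+1}}\|y_j-y_l\|\le\frac{\|w_k\|_1}2\Big(\frac{n\,y^TLy}{a_k}\Big)^{1/2}.$$

Take $y=L\exp(-tL)f$ with $\|f\|_\infty\le1$. Then

$$y^TLy\le n\sup_{\lambda\ge0}\lambda^3\exp(-2t\lambda)\le nt^{-3}.$$

By duality, the integrand is at most $\frac12\|w_k\|_1\,n\,a_k^{-1/2}t^{-3/2}$. Its integral over $[t_2,\infty)$ is at most $\|w_k\|_1$.

*Intermediate times.* By Lemma 2, the integral over $[t_1,t_2]$ is at most

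$$n^\gamma(2+\ln n)\ln(2\kappa n^{9/2})\,\|w_k\|_1 .$$

For $n\ge2$ we have $1+\ln(2\kappa n^{9/2})\le7\ln(\kappa n)$. So the three contributions add up to at most $7n^\gamma(2+\ln n)\ln(\kappa n)\|w_k\|_1$. Summing over $k$ with (11) proves (10). ∎

**Remark 3.** For scalar weights, $\kappa=1$ and $\gamma=0$. Under the constant-threshold rule, every agent then has steady-state error $O(\bar e\ln^3n)$ on every connected undirected graph with arbitrary positive weights. For comparison, the Euclidean bound $\bar e\sqrt n\,\|L\|/\lambda_2(L)$ has order $\bar e\,n^{5/2}$ on an unweighted path, and is unbounded over weighted graphs of a fixed size $n\geq 3$.

## 4 Leader-follower Matrix-weighted Networks

Suppose that some agents, the leaders, are connected to a constant input $u_0\in\mathbb R^d$ through symmetric weights $B_i$. For a leader the protocol becomes

$$\dot x_i=-\sum_{j\in\mathcal N_i}|A_{ij}|y_{ij}-|B_i|\big(\hat x_i-\operatorname{sgn}(B_i)u_0\big).\tag{12}$$

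The other agents use (4). In the definitions of $\varpi_i$ and $s_i$, a leader counts the input as one more neighbor, with weight $B_i$ and broadcast state $u_0$.

**Assumption 2.** There is at least one leader. Every leader weight $B_i$ is definite and has condition number at most $\kappa$. The signs in Definition 1 can be chosen so that $g_i=\operatorname{sgn}(B_i)$ for all leaders.

The target state is now $\tilde x_i=g_iu_0$, and $x^c$ denotes the leader-follower solution with $\hat x=x$.

**Theorem 3.** *Under Assumptions 1 and 2, Theorems 1 and 2 hold for the leader-follower system, with $n$ replaced by $2n+1$ in the bounds.*

*Proof.* After the gauge transformation and a translation, all weights are positive definite and $u_0=0$. Take two copies of $\mathcal G$ and a new agent $0$. Join agent $0$ to both copies of each leader $i$ with weight $B_i$. This leaderless network has $2n+1$ agents and satisfies Assumption 1.

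Let $x$ be a leader-follower trajectory, and use its triggering instants in both copies. Then $(x,0,-x)$ solves (4) on the larger network, because the contributions of the two copies to agent $0$ cancel. Its consensus state is zero. The same correspondence holds for continuous communication.

Under (5)–(6), the two copies of an agent have equal values of $\|e_i\|$, $s_i$ and $\chi_i$. Give agent $0$ the initial value $\chi_0(0)=\min_i\chi_i(0)$. It never broadcasts after time $0$, since $e_0=0$ and $\chi_0>0$. Theorems 1 and 2 for the larger network now give the result. ∎

**Remark 4.** The leader-follower law of Pan et al. (2021) has a parameter proportional to $n$. For fixed $\varepsilon$, the law used here requires only local information.

## 5 Extremal Examples

This section shows that no triggering mechanism can lower the exponent $\gamma$. Throughout, $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $\kappa$.

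### 5.1 Leaderless Matrix-weighted Networks

**Theorem 4.** *For every $\kappa>1$ there is $c_\kappa>0$ with the following property. For every $d\ge2$ and all sufficiently large $n$, there are an $n$-agent network satisfying Assumption 1 and an initial state with $\|x(0)-\tilde x\|_\infty=1$ such that:*

*(a) under continuous communication, and under every triggering schedule,*

$$\max_{0\le t\le1/12}\|x(t)-\tilde x\|_\infty\ge c_\kappa n^\gamma;$$

*(b) under the constant-threshold rule with $\bar e=2$,*

$$\limsup_{t\to\infty}\|x(t)-\tilde x\|_\infty\ge c_\kappa n^\gamma\,\bar e .$$

*Part (b) holds for any other threshold $\bar e$ after the initial state is multiplied by $\bar e/2$.*

The network consists of a small core and many leaves. We prescribe a vector $v_l$ at each agent and a vector flow on each edge, and then choose the weights to produce these flows. The flow is conserved as a vector. However, it splits repeatedly into diverging directions, so its total length grows from order $1$ to order $n^\gamma$ on the way to the leaves. Testing the dynamics against $v$ turns this growth into a large error.

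*Proof.* It suffices to treat $d=2$. For larger $d$, extend each weight $A$ to $A\oplus\mu(A)I_{d-2}$ and set the additional coordinates to zero.

Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$ and real inner product $\langle\cdot,\cdot\rangle$. Define $\alpha\in(0,\pi/4)$ by $\sin2\alpha=(\kappa-1)/(\kappa+1)$. Then $\gamma=\sin^2\alpha$.

*Step 1: a lattice.* For $k\ge0$, let $\delta_k$ be the largest integer power of $2$ not exceeding $\alpha/(2\sqrt{k+1})$. Put $\Sigma_k=\sum_{l<k}\delta_l$. Then $\Sigma_k\asymp\sqrt k$ and $\sum_k\delta_k^3<\infty$. Starting from $r_0=R_0=1$, define

$$r_{k+1}=r_k\frac{\sin(\alpha-\delta_k)}{\sin(\alpha+\delta_k)},\qquad R_{k+1}=R_k\frac{\cos(\alpha-\delta_k)}{\cos(\alpha+\delta_k)}.$$

The logarithms of these two factors are smooth odd functions of $\delta_k$. They equal $-2\delta_k\cot\alpha+O(\delta_k^3)$ and $2\delta_k\tan\alpha+O(\delta_k^3)$. Since $\tan\alpha/(\tan\alpha+\cot\alpha)=\gamma$, we obtain

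$$r_k\asymp\exp(-2\Sigma_k\cot\alpha),\qquad R_k\asymp\exp(2\Sigma_k\tan\alpha)\asymp(R_k/r_k)^\gamma .\tag{13}$$

Let $K$ be the largest integer such that

$$R_K/r_K\le\tfrac18\,n\sin\alpha\cos\alpha.\tag{14}$$

The sequence $R_k/r_k$ increases to infinity with bounded consecutive ratios. Therefore $R_K\asymp n^\gamma$ and $K=O(\ln^2n)$.

Let $\Theta_0=\{0\}$ and $\Theta_{k+1}=\{\theta\pm2\delta_k:\theta\in\Theta_k\}$. The elements of $\Theta_k$ are multiples of $2\delta_k$ of absolute value at most $2\Sigma_k$. Hence $|\Theta_k|=O(k+1)$.

The *lattice agents* are the triples $(j,k,\theta)$ with $j\in\mathbb Z_4$, $0\le k\le K$ and $\theta\in\Theta_k$. We call $k$ the level. There are $O(\ln^4n)$ such agents. Assign to each the direction $u=\mathrm i^j\exp(\mathrm i\theta)$ and the vector $v=r_ku$.

For $k<K$, join $(j,k,\theta)$ to the two agents $(j,k+1,\theta\pm2\delta_k)$, and denote their vectors by $v_\pm$. The identity

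$$\sin(\alpha+\delta)\exp(-\mathrm i\delta)-\sin(\alpha-\delta)\exp(\mathrm i\delta)=\sin(2\delta)\exp(-\mathrm i\alpha)$$

and its conjugate show that

$$v-v_\pm\ \text{ is a positive multiple of }\ u\exp\big(\pm\mathrm i(\delta_k-\alpha)\big).\tag{15}$$

*Step 2: flows and weights.* Give agent $(j,0,0)$ the inflow $\mathrm i^j$. Suppose that an agent at level $k<K$ has a nonzero total inflow $F$ at angle at most $\alpha$ from its direction $u$. There is a unique decomposition

$$F=F_++F_-,\qquad F_\pm=f_\pm\,u\exp\big(\pm\mathrm i(\delta_k+\alpha)\big),\qquad f_\pm>0 .$$

Send $F_\pm$ to the agent with vector $v_\pm$. The angle between $F_\pm$ and the direction of the receiving agent is $\alpha-\delta_k$. So every agent at level $k+1$ again has a nonzero total inflow at angle at most $\alpha$ from its direction, and the construction continues.

By (15), the angle between $F_\pm$ and $v-v_\pm$ is $2\alpha$. Give the edge the weight $A$ of Lemma 3 in the Appendix. It satisfies $A(v-v_\pm)=F_\pm$ and has condition number at most $\kappa$.

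On each edge, the component of the flow along the sender's direction is $f_\pm\cos(\alpha+\delta_k)$. Its component along the receiver's direction is $f_\pm\cos(\alpha-\delta_k)$. By induction,

$$\sum_{\text{agents at level }k}\langle u,F\rangle=4R_k.\tag{16}$$

The construction is invariant under the rotation by $\mathrm i$ combined with $j\mapsto j+1$. It is also invariant under complex conjugation combined with $(j,\theta)\mapsto(-j,-\theta)$. The next step preserves both symmetries.

*Step 3: hubs and leaves.* Add four *hubs* $o_j$, $j\in\mathbb Z_4$. Each agent at level $K$ sends its entire inflow to the hub $o_j$ for which the angle between $u$ and $\mathrm i^j$ is less than $\pi/4$. There is no tie, because $\theta$ is rational. By symmetry, $o_j$ receives the total flow $H\mathrm i^j$ for a real number $H$ independent of $j$. From (16) and the angle bounds,

$$R_K\cos(\pi/4+\alpha)\le H\le R_K/\cos\alpha,\qquad\text{so that}\qquad H\asymp n^\gamma.\tag{17}$$

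Attach $N$ *leaves* to each hub, with weight $I$. Choose $N$ as large as possible without exceeding $n$ agents, and add at most three spare agents to reach exactly $n$. For large $n$ we have $N\ge n/8$. Put

$$h=H/N,\qquad v_{o_j}=h\,\mathrm i^j,\qquad v=0\ \text{ at leaves and spare agents}.$$

For a leaf $b$ attached to $o_j$, write $u_b=\mathrm i^j$.

By (14) and (17), $h\le r_K\sin\alpha$. For an agent at level $K$, the vector $v-v_{o_j}$ is therefore within angle $\alpha$ of $u$, and hence within angle $2\alpha$ of its inflow $F$. Join the agent to its hub with the weight of Lemma 3 that maps $v-v_{o_j}$ to $F$.

For the edges introduced so far, conservation of flow shows that $Lv$ equals $\mathrm i^j$ at $(j,0,0)$, equals $-hu_b$ at each leaf $b$, and vanishes elsewhere.

Finally, join every lattice agent and every spare agent to all four hubs with weight $I$. Where an edge already exists, add $I$ to its weight, which does not increase its condition number. The resulting network satisfies Assumption 1.

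Call the set of agents other than leaves the *core*. Its size is $n_0=O(\ln^4n)$. By (13), $\sum_k(k+1)r_k<\infty$, so $\|v\|_1\le C$. Since $h\le r_K$, the last group of edges changes $Lv$ by $O(\|v\|_1)$ in the norm $\|\cdot\|_1$. Thus

$$\|v\|_1\le C,\qquad\sum_{l\in\text{core}}\|(Lv)_l\|\le C,\qquad(Lv)_b=-hu_b\ \text{ at every leaf }b.\tag{18}$$

Let $Q$ be the principal submatrix of $L$ on the core. For every vector $y$ on the core and every core agent $l$ other than a hub,

$$y^TQy\ge N\sum_j\|y_{o_j}\|^2+\|y_l-y_{o_0}\|^2 .$$

Consequently,

$$\sum_j\|y_{o_j}\|^2\le\frac{y^TQy}{N},\qquad\|y_l\|^2\le2\,y^TQy\quad\text{for every core agent }l.\tag{19}$$

Choose $x_b(0)=u_b$ at the leaves and $x_l(0)=0$ in the core. Then $\tilde x=0$ and $\|x(0)\|_\infty=1$.

*Step 4: two estimates valid for every schedule.* Consider an interval $[t_0,t_1]$ on which $\|x\|_\infty$ and $\|\hat x\|_\infty$ are at most $M$, where $M\le H$. Put

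$$z=\int_{t_0}^{t_1}\hat x\,dt,\qquad\zeta=\max_{\text{leaves }b}\|z_b\| .$$

Then $x(t_1)-x(t_0)=-Lz$. Taking the inner product with $v$ and using (18) gives

$$\Big|h\sum_b\langle u_b,z_b\rangle\Big|\le CM\qquad\text{if }t_1-t_0\le1.\tag{20}$$

Next, let $y$ be the restriction of $z$ to the core, and put $W=y^TQy$. The block $(Qy)_l$ equals $x_l(t_0)-x_l(t_1)$, plus the sum of $z_b$ over the attached leaves when $l$ is a hub. By (19),

$$W\le2M\sum_l\|y_l\|+N\zeta\sum_j\|y_{o_j}\|\le\big(3n_0M+2\sqrt N\,\zeta\big)\sqrt W .$$

Hence $\|z_{o_j}\|\le\sqrt{W/N}\le2\zeta+3n_0M/\sqrt N$. The last term is at most $1/8$ for large $n$, because $M\le H=O(n^\gamma)$ and $\gamma<1/2$. A leaf attached to $o_j$ obeys $\dot x_b=\hat x_{o_j}-\hat x_b$. Therefore

$$\|x_b(t_1)-x_b(t_0)\|\le3\zeta+\tfrac18\qquad\text{for every leaf }b.\tag{21}$$

*Step 5: proof of (a).* Let $M$ be the maximum of $\|x\|_\infty$ on $[0,1/12]$. It also bounds $\hat x$, since every broadcast state is a past or present state. If $M>H$, the claim follows from (17).

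Otherwise, let $D$ be the maximum of $\|x_b(t)-u_b\|$ over all leaves and all $t\in[0,1/12]$. Then $\|\hat x_b-u_b\|\le D$ on this interval. Applying (21) on each interval $[0,t]$ gives

$$D\le\tfrac14(1+D)+\tfrac18,$$

so $D\le1/2$. Thus $\langle u_b,\hat x_b\rangle\ge1/2$ throughout $[0,1/12]$. On that interval, the left side of (20) is at least $4Nh/24=H/6$. Hence $M\ge H/(6C)$, which proves (a).

*Step 6: proof of (b).* The constant-threshold rule determines the trajectory uniquely, one event after another. Since $\dot x=-L(x+e)$ and $e$ is bounded, the velocities are bounded on bounded time intervals. So events cannot accumulate.

The rule and the initial state are invariant under the two symmetries of Step 2, and under permutations of the leaves of one hub. By uniqueness, so is the trajectory. Thus there is a real function $\rho$ with $x_b=\rho u_b$ for all leaves. All leaves broadcast together, and $\hat x_b=\hat\rho u_b$. The value $\hat\rho$ starts at $1$ and changes by $\pm2$ at each broadcast. It is always an odd integer, so $|\hat\rho|\ge1$.

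Let $M=3+\limsup_{t\to\infty}\|x(t)\|_\infty$. This number bounds $\|x\|_\infty$ and $\|\hat x\|_\infty$ at all late times. If $M>H$, the claim follows from (17) for large $n$.

Suppose that $M\le H$. Then there is a late interval $[t_0,t_1)$ on which $\hat\rho$ is constant and $|\hat\rho|(t_1-t_0)=1/2$. This is clear if the leaves eventually stop broadcasting. Otherwise, take two late consecutive leaf broadcasts, separated by a time $T$. A leaf moves by $2$ between them, so (21) gives $|\hat\rho|T\ge5/8$. The required interval lies between these two broadcasts.

Its length is at most $1/2$, because $|\hat\rho|\ge1$. On it, the left side of (20) equals $4Nh/2=2H$. Hence $M\ge2H/C$, and (b) follows from (17) for large $n$. The statement for other thresholds follows by scaling. ∎

Theorems 1 and 4 together identify the best guarantee that triggering can provide.

**Corollary 1.** *Fix $\kappa>1$ and $d\ge2$. Let $P_n$ be the infimum of the numbers $P$ with the following property: for every $n$-agent network satisfying Assumption 1 and every initial state, some triggering schedule achieves $x(t)\to\tilde x$ with*

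$$\sup_{t\ge0}\|x(t)-\tilde x\|_\infty\le P\,\|x(0)-\tilde x\|_\infty .$$

*Then $c_\kappa n^\gamma\le P_n\le n^\gamma$ for all sufficiently large $n$.*

*Proof.* The lower bound is Theorem 4(a). If $x(0)=\tilde x$, the state does not move. Otherwise, every $P>n^\gamma$ is achieved in Theorem 1 by taking $\varepsilon$, and then the values $\chi_i(0)$, sufficiently small. ∎

**Remark 5.** Theorem 4 is a worst-case statement about protocol (4). Its network has four agents of high degree and weights of widely different magnitudes, and part (b) uses a symmetric initial state. It makes no assertion about typical networks, or about protocols that modify the control law.

### 5.2 Leader-follower Matrix-weighted Networks

**Corollary 2.** *Theorem 4 also holds for leader-follower networks satisfying Assumptions 1 and 2.*

*Proof.* In the network above, make the four hubs leaders, with $B_{o_j}=I$ and $u_0=0$. The target state is still zero. The matrix $L$ gains an identity block at each hub. This preserves both symmetries, increases $Q$, and changes $Lv$ by a vector of length $h$ at each hub. Thus (18) and (19) remain valid, and Steps 4–6 apply unchanged. ∎

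## 6 Conclusion

On undirected, connected, structurally balanced networks with definite matrix weights, the condition number of the weights determines how the worst individual error scales with the number of agents. For $\kappa>1$ and $d\ge2$, the best worst-case transient amplification over all triggering schedules is $\Theta(n^\gamma)$. A locally tuned dynamic law with a uniform minimum inter-event time comes arbitrarily close to this exponent. The worst steady-state error of the constant-threshold rule has the same exponent, and is at most polylogarithmic for scalar weights. The optimal logarithmic factor in Theorem 2 remains open, as does the best achievable amplification on networks of bounded degree.

## 7 Appendix

*Proof of Lemma 1.* At a point $z\ne0$, the derivative of $J$ is

$$\|z\|^{p-2}\big(I+(p-2)uu^T\big),\qquad u=z/\|z\|.$$

Its norm is $(p-1)\|z\|^{p-2}$. Integration along the segment between $a$ and $b$ gives (2).

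Let $y=a-b$, and let $\lambda$ be the smallest eigenvalue of $A$. Since $(\kappa\lambda I-A)(A-\lambda I)\succeq0$,

$$(1+\kappa)\lambda\,y^TAy\ge\|Ay\|^2+\kappa\lambda^2\|y\|^2\ge2\sqrt\kappa\,\lambda\|y\|\|Ay\| .$$

This is the Kantorovich inequality $y^TAy\ge(1-2\gamma)\|y\|\|Ay\|$. For a unit vector $u$, the matrix $2uu^T-I$ is orthogonal, so

$$2(u^Ty)(u^TAy)\ge y^TAy-\|y\|\|Ay\|\ge-\frac{2\gamma}{1-2\gamma}\,y^TAy .$$

Consequently,

$$y^T\big(I+(p-2)uu^T\big)Ay\ge\frac{1-p\gamma}{1-2\gamma}\,y^TAy .$$

By symmetry we may assume $\|a\|=m$. Then $\|(1-t)a+tb\|\ge(1-2t)m$, and hence

$$\int_0^1\|(1-t)a+tb\|^{p-2}dt\ge m^{p-2}\int_0^{1/2}(1-2t)^{p-2}dt=\frac{m^{p-2}}{2(p-1)} .$$

Integration of the derivative of $J$ along the segment now gives (3). ∎

*Proof of Lemma 2.* Since $L$ is symmetric, the case $r=1$ follows from the case $r=\infty$ by duality. Let $x(t)=\exp(-tL)f$, and let $2\le p<\infty$ satisfy $p\gamma\le1$. By (3),

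$$\frac1p\frac{d}{dt}\|x\|_p^p=-\sum_{\{i,j\}\in\mathcal E}\big(J(x_i)-J(x_j)\big)^TA_{ij}(x_i-x_j)\le0 .$$

Thus $\|x(t)\|_\infty\le\|f\|_p\le n^{1/p}\|f\|_\infty$. Letting $1/p$ decrease to $\gamma$ proves the first estimate.

For the second estimate, take real vectors with $\|f\|_\infty\le1$ and $\|w\|_1\le1$. Consider the entire function

$$\varphi(z)=w^T\exp(-\mathrm e^{z}L)f .$$

On the real axis, $|\varphi|\le n^\gamma$. On the strip $|\operatorname{Im}z|\le\pi/2$, we have $|\varphi|\le\|w\|_2\|f\|_2\le\sqrt n$, because $L\succeq0$. Hadamard's three-lines theorem, applied to each half of the strip, gives

$$|\varphi(z)|\le n^{\gamma+|\operatorname{Im}z|/\pi}.$$

The circle with center $\ln t$ and radius $\pi/(2+\ln n)$ lies in the strip, and $|\varphi|\le\mathrm e\,n^\gamma$ on it. Cauchy's estimate yields

$$t\,|w^TL\exp(-tL)f|=|\varphi'(\ln t)|\le n^\gamma(2+\ln n).$$

Taking the supremum over $w$ completes the proof. ∎

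**Lemma 3.** *Let $y,F\in\mathbb R^2$ be nonzero vectors at an angle $\psi<\pi/2$ with $\sin\psi\le(\kappa-1)/(\kappa+1)$. Then*

$$A=\frac{\|F\|}{\|y\|\cos\psi}\Big(I+\frac{FF^T}{\|F\|^2}-\frac{yy^T}{\|y\|^2}\Big)$$

*is positive definite, has condition number at most $\kappa$, and satisfies $Ay=F$. For an orthogonal matrix $O$, replacing $(y,F)$ by $(Oy,OF)$ replaces $A$ by $OAO^T$.*

*Proof.* The difference of the two rank-one projections has eigenvalues $\pm\sin\psi$. Hence $A\succ0$, with condition number $(1+\sin\psi)/(1-\sin\psi)\le\kappa$. The other assertions follow by substitution. ∎
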